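# Subextremal Functions and the k Best Solutions in Lattice Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a function on a sublattice of a product of $n$ chains. Give a point of a constraint set rank $r$ if exactly $r$ points of that set are at least as good as it. Li Calzi and Veinott (1992) showed that $f$ is subextremal if and only if its minimizers over a lower set are always weakly lower than its minimizers over a higher one. In that case the points of rank one lie on a single increasing partial selection. This paper extends the characterization to every finite rank. If $f$ is subextremal and $n$ is fixed, the points of rank at most $k$ in all constraint sets lie on $O(k\log^{n-1}k)$ increasing partial selections. If $k$ is fixed and the constraint sets form a chain of sublattices, $O(n^{\lfloor\log_2k\rfloor})$ selections suffice. Both orders are best possible, even for strictly subadditive $f$. For the four other subextremal variants, the exact worst-case number of selections needed to cover at most $k$ tied minimizers along a chain of sublattices is found. The decision lattices that admit finite bounds along chains of parameters are characterized.

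## 1. Introduction

The basic results of lattice programming say when an optimal solution rises with the data of a problem. Topkis (1978) showed that subadditivity (submodularity) suffices. Milgrom and Shannon (1994) found the ordinal condition that is necessary and sufficient for the set of minimizers to rise with the constraint set. Li Calzi and Veinott (1992) obtained five such characterizations, one for each of five ways of comparing sets of minimizers. The largest of their classes consists of the *subextremal* functions.

Later work varied the constraint sets, the comparisons and the domain. Quah (2007) ordered constraint sets more flexibly, and Quah and Strulovici (2009) confined them to intervals. Kukushkin (2013a) separated changes in preferences from changes in constraints, and Kukushkin (2013b) gave conditions for an increasing selection of optima to exist. Che, Kim and Kojima (2026) replaced lattices by pseudo lattices. The characterizations in these papers concern optimal solutions. Mizutani (2026) and Fujishige and Mizutani (2026) considered solutions beyond the optimum, but within a single problem.

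This paper asks how the $k$ best solutions move. Even the second best can fall. If $f(2)<f(0)<f(1)$, it is $1$ in the set $\{0,1\}$ and $0$ in the higher set $\{0,1,2\}$. Still, the two best solutions lie on two increasing paths, one from $0$ to $0$ and one from $1$ to $2$. On a chain, $k$ such paths suffice for the $k$ best solutions. This fact underlies the algorithm of Kravets and Park (1991) for totally monotone arrays, and it is the closest earlier result known to me.

In $n\ge2$ dimensions, $k$ paths no longer suffice. The right measure turns out to be the divisor sum

$$D_n(k)=\bigl|\{(r_1,\dots,r_n)\in\{1,2,\dots\}^n: r_1\cdots r_n\le k\}\bigr|.$$

This count is familiar for separable functions, since the $k$ smallest sums from $n$ sorted lists use only index vectors with product at most $k$. It is shown below to govern all subextremal functions on sublattices of a product of $n$ chains. Along a chain of sublattices, the worst-case number of increasing paths needed is at least $D_n(k)$. It exceeds $D_n(k)$ by a factor that stays bounded when either $n$ or $k$ is fixed. The bounds do not depend on the number of constraint sets or on the lengths of the coordinate chains. The factors obtained are large, and I do not know whether an absolute constant would do.

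Section 2 gives the characterization and shows that its bounds are sharp in order. Section 3 proves the two covering lemmas on which it rests. Section 4 treats one-to-one functions, tied minimizers of the other variants, and problems with decisions and parameters.

## 2. Subextremal Functions and Comparative-Rank Characterization

Let $f$ be an extended real-valued function on a lattice $L$, and let $2^L$ be the family of nonempty subsets of $L$. Write $\log$ for $\log_2$.

For $S,\Sigma\subseteq L$, write $S\le_\wedge\Sigma$ (resp., $S\le_\vee\Sigma$) if $s\wedge\sigma\in S$ (resp., $s\vee\sigma\in\Sigma$) for all $s\in S$ and $\sigma\in\Sigma$. Write $S\le_l\Sigma$ (*lower*) if both relations hold. Write $S\le_w\Sigma$ (*weakly lower*) if each such pair satisfies at least one of the two memberships. The relation $\le_l$ is transitive on $2^L$ and partially orders the nonempty sublattices (Topkis 1998, Section 2.4). A *chain of sublattices* means a chain in this order.

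**Subextremal Variants.** By Theorem 1 of Li Calzi and Veinott (1992), $f$ is subextremal if and only if

$$f(s\wedge\sigma)\le f(s)\quad\text{or}\quad f(s\vee\sigma)\le f(\sigma)\qquad\text{for all }s,\sigma\in L.\tag{1}$$

Table 1 lists their five classes in this form. Its last column gives the relation that their Theorems 1–5 establish between nonempty sets $\operatorname{argmin}f(S)$ and $\operatorname{argmin}f(\Sigma)$ when $S\le_l\Sigma$.

**Table 1. The Five Subextremal Variants**

| *Variant* | *Condition on incomparable* $s,\sigma$ | *Minimizers* |
|---|---|---|
| Subextremal | $f(s\wedge\sigma)\le f(s)$ or $f(s\vee\sigma)\le f(\sigma)$ | $\le_w$ |
| Join-subextremal | $f(s\wedge\sigma)<f(s)$ or $f(s\vee\sigma)\le f(\sigma)$ | $\le_\vee$ |
| Meet-subextremal | $f(s\wedge\sigma)\le f(s)$ or $f(s\vee\sigma)<f(\sigma)$ | $\le_\wedge$ |
| Lattice-subextremal | both of the two preceding conditions | $\le_l$ |
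| Strictly subextremal | $f(s\wedge\sigma)<f(s)$ or $f(s\vee\sigma)<f(\sigma)$ | $\le_l$, with each pair comparable |

**Ranks and Increasing Sets.** A *choice* from $\mathcal K\subseteq2^L$ is a pair $(s,S)$ with $s\in S\in\mathcal K$. Its *rank* is the cardinality of

$$A(s,S)=\{t\in S:f(t)\le f(s)\}.$$

If $f$ is one-to-one, the choices of rank at most $k$ are exactly the $k$ best solutions of each problem.

Call a set of choices *increasing* if $s\le\sigma$ whenever $(s,S)$ and $(\sigma,\Sigma)$ belong to it and $S\le_l\Sigma$. On a family of sublattices, this is the graph of an increasing partial selection. In general, an increasing set of choices of rank at most $k$ has at most $k$ points in any one $S$. To keep to single-valued selections, call an increasing set *simple* if it has at most one point in each $S$. Let $\chi_k(\mathcal K)$ be the least number of increasing sets that cover the choices from $\mathcal K$ of rank at most $k$.

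The bounds below concern increasing sets. These are automatically simple on sublattices, since a sublattice is lower than itself. On other constraint sets they need not be simple, and there the word "selection" in the abstract must be read as allowing several points in one set.

Put $d=\lfloor\log k\rfloor$. A vector counted by $D_n(k)$ has at most $d$ entries greater than one, so

$$\sum_{e\le d}\binom ne\ \le\ D_n(k)\ \le\ k^d\sum_{e\le d}\binom ne.\tag{2}$$

For fixed $n$, it is classical (Titchmarsh 1986, Chapter XII) that

$$D_n(k)\sim k(\ln k)^{n-1}/(n-1)!\qquad\text{as }k\to\infty.\tag{3}$$

**Systems.** The proofs use only the following structure. Let $X$ be a lattice and $P$ a set with a transitive relation $\preceq$. A *$k$-system in $X$ over $P$* is a set $I$ of pairs $i=(x^i,p^i)\in X\times P$, together with sets $A_i\subseteq X$, such that

$$x^i\in A_i,\qquad|A_i|\le k,\qquad A_i\le_wA_j\ \text{ whenever }p^i\preceq p^j.$$

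A subset of $I$ is *increasing* if $p^i\preceq p^j$ implies $x^i\le x^j$ for all its members $i,j$.

**Theorem 1. Comparative-Rank Characterization of Subextremal Functions.** *There are constants $a_n,b_k\ge1$, depending only on their subscripts, for which the following properties of an extended real-valued function $f$ on a sublattice $L$ of a product of $n$ chains are equivalent.*

1° *$f$ is subextremal.*

2° *$\{s\in S:f(s)\le\alpha\}\le_w\{\sigma\in\Sigma:f(\sigma)\le\beta\}$ for all $S\le_l\Sigma$ and all extended reals $\alpha,\beta$.*

3° *$\chi_k(2^L)\le1+a_n(D_n(k)-1)$ for all $k$.*

4° *$\chi_k(\mathcal K)\le1+b_k(D_n(k)-1)$ for all $k$ and all chains $\mathcal K$ of sublattices of $L$.*

4′ *$\chi_k(2^L)\le1+b_k(D_n(k)-1)\log 2n$ for all $k$.*

*Moreover, 1° implies 2° on every lattice.*

**Proof.** 1° ⇒ 2°. Take $s$ and $\sigma$ in the two level sets. Then $s\wedge\sigma\in S$ and $s\vee\sigma\in\Sigma$. By (1), $f(s\wedge\sigma)\le\alpha$ or $f(s\vee\sigma)\le\beta$.

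2° ⇒ 3°, 4°, 4′. By 2°, the choices from any $\mathcal K\subseteq 2^L$ of rank at most $k$, with the sets $A(s,S)$, form a $k$-system over $(\mathcal K,\le_l)$. If $k=1$, the system is itself increasing, because $\{s\}\le_w\{\sigma\}$ means $s\le\sigma$. If $k\ge2$, then $D_n(k)\le2(D_n(k)-1)$. Thus 3° follows from (3) and Lemma 6 below, and 4° and 4′ follow from Lemma 7.

3°, 4° or 4′ ⇒ 1°. Suppose (1) fails at $s,\sigma$. Then $s\not\le\sigma$. The sublattices $S=\{s\wedge\sigma,s\}$ and $\Sigma=\{\sigma,s\vee\sigma\}$ satisfy $S\le_l\Sigma$, and both $(s,S)$ and $(\sigma,\Sigma)$ have rank one. Hence $\chi_1(\{S,\Sigma\})=2$. But each of the three bounds equals one at $k=1$. ∎

When $\alpha$ and $\beta$ are the two minimum values, 2° is Li Calzi and Veinott's comparison of minimizers. The last step of the proof uses their test sets. The new content lies in the bounds for $k\ge2$.

**Theorem 2. Sharpness.** *For each $n$ and $k$ there are a product $L$ of $n$ finite chains, a chain $\mathcal K$ of sublattices of $L$, and $D_n(k)$ choices from $\mathcal K$, no two of which lie in one increasing set, such that the following hold.*

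1° *For some meet-subextremal function, each of these choices is one of at most $k$ minimizers over its constraint set.*

2° *For some one-to-one strictly subadditive function, each of these choices has rank at most $k$.*

**Proof.** For a vector $u$ of $n-1$ positive integers, let $\Pi u$ be the product of its entries, the empty product being one. List the vectors with $\Pi u\le k$ in decreasing lexicographic order as $u^1,\dots,u^G$. Then $u^g\not\le u^{g'}$ for $g<g'$. Put

$$S_g=\{1,\dots,k\}^{n-1}\times\{(g-1)k+1,\dots,gk\},\qquad L=S_1\cup\dots\cup S_G,$$

$$B_g=\{(v,(g-1)k+h)\in S_g: v\le u^g,\ 1\le h\le k/\Pi u^g\}.$$

The sets $S_g$ form a chain of sublattices, and $|B_g|\le k$.

Consider the choices $(s,S_g)$ with $s\in B_g$ whose first $n-1$ coordinates equal $u^g$. There are $\sum_g\lfloor k/\Pi u^g\rfloor=D_n(k)$ of them. Two with the same $g$ cannot lie in one increasing set, since $S_g\le_lS_g$. Nor can two with indices $g<g'$, since $u^g\not\le u^{g'}$.

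1°. Let $f_0=2g$ on $B_g$ and $f_0=2g+1$ on $S_g\setminus B_g$. Then $f_0$ is increasing on $L$, hence meet-subextremal, and $\operatorname{argmin}f_0(S_g)=B_g$.

2°. List $L$ by increasing values of $f_0$, breaking ties lexicographically. Let $\nu(s)$ be the position of $s$ in the list. Then $\nu$ is one-to-one and strictly increasing. Put $f_1=-2^{-\nu}$, a transformation of the kind used by Chambers and Echenique (2009). For incomparable $s,\sigma$,

$$2^{-\nu(s\wedge\sigma)}\ge2\max\{2^{-\nu(s)},2^{-\nu(\sigma)}\}>2^{-\nu(s)}+2^{-\nu(\sigma)}.$$

Therefore $f_1(s\wedge\sigma)+f_1(s\vee\sigma)<f_1(s)+f_1(\sigma)$. The points of $B_g$ are the $|B_g|$ best points of $S_g$ for $f_1$. ∎

Let $W(n,k)$ be the largest value of $\chi_k(\mathcal K)$ over all subextremal functions on sublattices of products of $n$ chains and all chains $\mathcal K$ of sublattices. Theorems 1 and 2, with (2) and (3), give the next result.

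**Corollary 3. Order of Growth.** *For all $n$ and $k$,*

$$D_n(k)\le W(n,k)\le\min\{a_n,b_k\}\,D_n(k).$$

*Thus $W(n,k)=\Theta(k\log^{n-1}k)$ as $k\to\infty$ with $n$ fixed, and $W(n,k)=\Theta(n^{\lfloor\log k\rfloor})$ as $n\to\infty$ with $k$ fixed.*

The function $f_1$ belongs to all five classes of Table 1. So the same orders hold within each class, and within the subadditive functions.

## 3. Covering a System by Increasing Sets

Let $C$ be a product of $n$ chains. For a set $T$ of coordinates, let $\pi_T$ be the projection on $T$. Projections are lattice morphisms and so preserve $\le_w$.

**Chains of Parameters.** When $P$ is a chain, order a system by putting $(x,p)<(y,q)$ if $p$ strictly precedes $q$ and $x\le y$. The chains of this order are exactly the increasing sets. Dilworth's (1950) theorem says that a poset, finite or not, whose antichains have at most $m<\infty$ elements is a union of $m$ chains. So it suffices to bound finite antichains. Each finite antichain can be numbered so that

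$$p^i\preceq p^j\quad\text{and}\quad x^i\not\le x^j\qquad\text{for }i<j.\tag{4}$$

To do this, sort by parameter, and among equal parameters put larger points before smaller ones.

**Fibers.** Fix a $k$-system in $C$ over an arbitrary $P$. Write $i\to_cj$ if

$$p^i\preceq p^j,\qquad x^i_c>x^j_c,\qquad x^i_e\le x^j_e\ \text{ for all }e>c.$$

Each relation $\to_c$ is transitive and irreflexive. A subset of the system is increasing if and only if it contains no pair $i\to_cj$ for any $c$.

For $M\subseteq C$, call $M[c,b]=\{s\in M:s_c=b\}$ a *$c$-slice* of $M$. Define the *fibers*

$$F^i_c=\{s\in A_i:s_e=x^i_e\text{ for all }e>c\},\qquad 0\le c\le n.$$

Then $\{x^i\}=F^i_0\subseteq\dots\subseteq F^i_n=A_i$ and $F^i_{c-1}=F^i_c[c,x^i_c]$.

Suppose $i\to_cj$, $s\in F^i_c$ and $\sigma\in F^j_c$. Beyond coordinate $c$, the point $s\wedge\sigma$ agrees with $x^i$ and $s\vee\sigma$ agrees with $x^j$. Since $A_i\le_wA_j$, it follows that

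$$F^i_c\le_wF^j_c.\tag{5}$$

In particular, for $s\in F^i_{c-1}$ and $\sigma\in F^j_{c-1}$,

$$s\wedge\sigma\in F^i_c[c,x^j_c]\quad\text{or}\quad s\vee\sigma\in F^j_c[c,x^i_c].\tag{6}$$

**Lemma 4. Equal Positions in a Chain.** *Let $V\le_wV'$ be finite subsets of a chain, with $v\in V$ and $v'\in V'$. Suppose $V$ has as many elements below $v$ as $V'$ has below $v'$, and likewise above. Then $v\le v'$.*

**Proof.** Suppose $v>v'$. Then $V'$ has more elements at or below $v'$ than $V$ has, so some $u'\le v'$ lies in $V'\setminus V$. Dually, some $u\ge v$ lies in $V\setminus V'$. Now $u\wedge u'=u'\notin V$ and $u\vee u'=u\notin V'$, a contradiction. ∎

**Thick Sets.** Let $\ell=(\ell_1,\dots,\ell_c)$ be a vector of positive reals, $0\le c\le n$. For $c=0$, call $M\subseteq C$ *$\ell$-thick* if it is nonempty. For $c\ge1$, call $M$ *$\ell$-thick* if at least $\ell_c$ of its $c$-slices are $(\ell_1,\dots,\ell_{c-1})$-thick. By induction, an $\ell$-thick set has at least $\ell_1\cdots\ell_c$ elements. For integer $\ell$, this is the recursion behind the lex game of Felszeghy, Ráth and Rónyai (2006).

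**Lemma 5. Meets and Joins of Thick Sets.** *Let $M$ and $N$ be $\ell$-thick, and let $Y,Z\subseteq C$.*

1° *If $s\wedge\sigma\in Y$ for all $s\in M$ and $\sigma\in N$, then $Y$ is $\ell$-thick.*

2° *If $s\wedge\sigma\in Y$ or $s\vee\sigma\in Z$ for all $s\in M$ and $\sigma\in N$, then $Y$ or $Z$ is $\frac12\ell$-thick.*

**Proof.** Use induction on the length $c$ of $\ell$. The case $c=0$ is clear. Put $r=\lceil\ell_c\rceil$ and $\ell'=(\ell_1,\dots,\ell_{c-1})$. Choose $u_1<\dots<u_r$ and $v_1<\dots<v_r$ so that all slices $M[c,u_h]$ and $N[c,v_h]$ are $\ell'$-thick. The sequences $u_h\wedge v_h$ and $u_h\vee v_h$ are both strictly increasing.

In case 1°, the induction hypothesis makes each $Y[c,u_h\wedge v_h]$ $\ell'$-thick. In case 2°, for each $h$ it makes $Y[c,u_h\wedge v_h]$ or $Z[c,u_h\vee v_h]$ $\frac12\ell'$-thick. One of these alternatives occurs for at least $r/2$ values of $h$. ∎

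**Lemma 6. Covering in Fixed Dimension.** *Every $k$-system in $C$ is a union of at most*

$$2^{1+n(n+3)/2}\,k\,(n^2+\log k)^{n-1}$$

*increasing sets.*

**Proof.** For each member $i$, define integers $m_1,\dots,m_n\ge0$ and vectors $\ell^0,\dots,\ell^n$ so that $F^i_c$ is $\ell^c$-thick. Start with the empty vector $\ell^0$. Given $\ell^{c-1}$, put

$$V^i_c=\{b:F^i_c[c,b]\text{ is }\tfrac12\ell^{c-1}\text{-thick}\},\qquad m_c=\lfloor\log|V^i_c|\rfloor,\qquad\ell^c=(\tfrac12\ell^{c-1},2^{m_c}).$$

The finite set $V^i_c$ contains $x^i_c$, so $m_c$ is defined, and $F^i_c$ is $\ell^c$-thick. Entry $c$ of $\ell^n$ is $2^{m_c-(n-c)}$. Since $A_i$ is $\ell^n$-thick and has at most $k$ elements,

$$m_1+\dots+m_n\le\mu:=d+n(n-1)/2.\tag{7}$$

Fix $m=(m_1,\dots,m_n)$, and let $I_m$ consist of the members with this vector. They share the vectors $\ell^c$. If $i\to_cj$ in $I_m$, then (6) and Lemma 5 give

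$$x^j_c\in V^i_c\quad\text{or}\quad x^i_c\in V^j_c.$$

Consider a path $i_1\to_c\cdots\to_ci_r$ in $I_m$. Its $r$ points have distinct $c$th coordinates, and by transitivity the last display applies to every pair on it. Hence

$$\binom r2\le\sum_{h=1}^r\bigl(|V^{i_h}_c|-1\bigr)\le r\,(2^{m_c+1}-2),$$

so $r<2^{m_c+2}$.

Let $h_c(i)$ be the largest number of terms in such a path starting at $i$. If $i\to_cj$ in $I_m$, then $h_c(i)>h_c(j)$. So the members of $I_m$ with a given vector $(h_1,\dots,h_n)$ form an increasing set. Thus $I_m$ is a union of at most $4^n2^{m_1+\dots+m_n}$ increasing sets.

At most $(\mu+1)^{n-1}$ vectors $m$ satisfying (7) have a given sum. The total is therefore at most $4^n2^{\mu+1}(\mu+1)^{n-1}$. The stated bound follows from $2^d\le k$ and $\mu+1\le n^2+\log k$. ∎

The halving in Lemma 5 is too costly when $n$ is large. The next proof records only those coordinates at which a projected fiber doubles in size, and there are at most $d$ of them. The remaining coordinates are handled by a random labeling, in the spirit of the color-coding of Alon, Yuster and Zwick (1995).

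**Lemma 7. Covering for Fixed Rank.** *Put $Q=(2k)^{kd}D_n(k)$. Every $k$-system in $C$ over $P$ is a union of at most $\lceil k^{2k-1}\ln(1+nk^2)\rceil\,Q$ increasing sets. If $P$ is a chain, $k^{2k-2}Q$ increasing sets suffice.*

**Proof.** *Active coordinates.* Fix a member $i$ and examine $c=1,\dots,n$ in turn. Let $T$ be the set of coordinates below $c$ already declared active. Let $c'$ be its largest element, with $c'=0$ if $T$ is empty. Put

$$\rho^i_c=|\pi_TF^i_{c'}|,$$

$$\beta^i_c=\bigl|\pi_{T\cup\{c\}}\{s\in F^i_c:s_c<x^i_c\}\bigr|,\qquad\gamma^i_c=\bigl|\pi_{T\cup\{c\}}\{s\in F^i_c:s_c>x^i_c\}\bigr|.$$

Here $\rho^i_c=1$ if $T$ is empty. Declare $c$ *active* if $\beta^i_c+\gamma^i_c\ge\rho^i_c$. Since $F^i_{c'}\subseteq F^i_c[c,x^i_c]$, an active $c$ satisfies

$$|\pi_{T\cup\{c\}}F^i_c|\ge\beta^i_c+\rho^i_c+\gamma^i_c\ge2\,|\pi_TF^i_{c'}|.$$

These projections have at most $k$ elements, so at most $d$ coordinates are active.

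*Types.* List $A_i$, with repetitions if necessary, as $z^{i1},\dots,z^{ik}$, where $z^{i1}=x^i$. The *type* of $i$ records its set of active coordinates. For each active $e$ and each $h\le k$, it also records the position of $z^{ih}_e$ in the chain $\pi_{\{e\}}A_i$, and whether $z^{ih}\in F^i_e$. By (2) there are at most $Q$ types.

*Labelings.* The *profile* of $i$ is the set of triples $(c,\beta^i_c,\gamma^i_c)$ with $\beta^i_c+\gamma^i_c>0$. Each such $c$ has $F^i_c\ne F^i_{c-1}$, so a profile has at most $k-1$ triples. A *labeling* is a map $\omega:\{1,\dots,n\}\to\{0,\dots,k-1\}^2$. Say that $i$ *fits* $\omega$ if $\omega(c)=(\beta,\gamma)$ for every triple $(c,\beta,\gamma)$ in its profile.

*The members of one type that fit one labeling form an increasing set.* Suppose instead that two such members satisfy $i\to_cj$.

First let $c$ be active. By (5), $\pi_{\{c\}}F^i_c\le_w\pi_{\{c\}}F^j_c$. The common type shows that the first set has as many elements below and above $x^i_c$ as the second has below and above $x^j_c$. Lemma 4 gives $x^i_c\le x^j_c$, a contradiction.

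Now let $c$ be inactive. The members $i$ and $j$ share $T$ and $c'$. Put $H=\{h:z^{ih}\in F^i_{c'}\}$ if $c'\ge1$, and $H=\{1\}$ otherwise. The common type shows that $H$ is the same for $j$. It also shows that, in each coordinate of $T$, the points $z^{ih}$ are ordered exactly as the points $z^{jh}$ are. In particular $\rho^i_c=\rho^j_c=:\rho$.

Choose $\rho$ indices $h\in H$ for which the points $\pi_Tz^{ih}$ are distinct. For any two of them, suitably named $h$ and $h'$, some $e\in T$ has both $z^{ih}_e<z^{ih'}_e$ and $z^{jh}_e<z^{jh'}_e$. So the $\rho$ meets $z^{ih}\wedge z^{jh}$ have distinct projections on $T$, and so do the $\rho$ joins.

Since $c'\le c-1$, (6) applies to each pair $z^{ih},z^{jh}$. Each index thus supplies a meet counted by $\beta^i_c$ or a join counted by $\gamma^j_c$. Therefore

$$\beta^i_c+\gamma^j_c\ge\rho.$$

As $c$ is inactive, each term is less than $\rho$, so both are positive. Then $c$ occurs in both profiles, and $(\beta^i_c,\gamma^i_c)=\omega(c)=(\beta^j_c,\gamma^j_c)$. This gives $\beta^i_c+\gamma^i_c\ge\rho$, so $c$ is active after all. This contradiction proves the claim.

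*Counting.* Each member fits a uniformly random labeling with probability at least $\theta=k^{-(2k-2)}$.

If $P$ is a chain, the claim shows that at most $Q$ members of an antichain fit any one labeling. Taking expectations, a finite antichain has at most $Q/\theta$ members. Dilworth's theorem gives the second assertion.

In general there are at most $(1+nk^2)^{k-1}$ profiles. Draw $t=\lceil k^{2k-1}\ln(1+nk^2)\rceil$ independent labelings. The probability that the members with some profile fit none of them is at most $(1+nk^2)^{k-1}\exp(-\theta t)<1$. So there are $t$ labelings such that every member fits one of them. This gives the first assertion. ∎

## 4. Subextremal Variants, Decisions and Parameters

**One-to-One Functions.** Without ties, there is a bound that remains useful when $n$ and $k$ grow together.

**Theorem 8. A Joint Bound.** *Let $f$ be one-to-one and subextremal on a sublattice $L$ of a product of $n$ chains. Let $\mathcal K$ be the family of all nonempty sublattices of $L$. Then $\chi_k(\mathcal K)\le(1+nk^2)^{2d}$.*

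**Proof.** Fix a choice $(x,S)$ of rank at most $k$, and put $A=A(x,S)$. For sets $G,H$ of coordinates, let

$$S(G,H)=\{s\in S:s_c\ge x_c\text{ for }c\in G,\ \ s_c\le x_c\text{ for }c\in H\}.$$

This sublattice contains $x$, so it has a unique minimizer $y(G,H)$, which lies in $A$. If $G'\subseteq G''$, then $S(G',H)\le_lS(G'',H)$. By (1), this gives $y(G',H)\le y(G'',H)$.

Choose an inclusion-minimal pair $(G,H)$ with $y(G,H)=x$. For $c\in G$, the point $y(G\setminus\{c\},H)$ is better than $x$, so its $c$th coordinate is below $x_c$. Hence for $G'\subseteq G$ and $c\in G$, one has $y(G',H)_c\ge x_c$ exactly when $c\in G'$. These $2^{|G|}$ points of $A$ are distinct, so $|G|\le d$. Dually, $|H|\le d$.

Color $(x,S)$ by the set $T=G\cup H$ together with, for each $c\in T$, the numbers of elements of $\pi_{\{c\}}A$ below and above $x_c$. There are at most $(1+nk^2)^{2d}$ colors. Note that $x$ is the unique best point of $S$ that agrees with $x$ on $T$.

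Suppose $(x,S)$ and $(x',\Sigma)$ have the same color and $S\le_l\Sigma$. By 2° of Theorem 1 and Lemma 4, $x_c\le x'_c$ for $c\in T$. So $x\wedge x'\in S$ agrees with $x$ on $T$, and $x\vee x'\in\Sigma$ agrees with $x'$ on $T$. By (1), $x\wedge x'=x$ or $x\vee x'=x'$. Either way $x\le x'$. ∎

With Theorem 2 and (2), this shows that the worst case for one-to-one functions and sublattice constraints is $n^{\Theta(\log k)}$, uniformly for $2\le k\le n$.

Only the order of the values of $f$ is used in these upper bounds, so they hold for functions into any chain. If $f$ is meet-subextremal, breaking its ties in favor of the lexicographically smaller point preserves (1). Dually, a join-subextremal function permits breaking ties in favor of the larger point. So for the last four classes of Table 1, Theorems 1 and 8 also apply to the $k$ best solutions after ties are broken.

**Tied Minimizers.** The five variants share the same order of growth for the $k$ best solutions. They differ when only minimizers are to be covered. Let $\chi^0_k(\mathcal K)$ be the least number of increasing sets covering the choices $(s,S)$ from $\mathcal K$ with $s\in\operatorname{argmin}f(S)$ and $|\operatorname{argmin}f(S)|\le k$.

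**Theorem 9. Exact Bounds for Minimizers.**

1° *If $f$ is meet- or join-subextremal on a sublattice $L$ of a product of $n$ chains, then $\chi^0_k(2^L)\le D_n(k)$.*

2° *If $f$ is lattice-subextremal or strictly subextremal on a distributive lattice, and $\mathcal K$ is a chain of sublattices, then $\chi^0_k(\mathcal K)\le k$.*

*Each bound is attained, in each of the classes named, on a chain of sublattices.*

**Proof.** Regard the choices as a $k$-system in which $A_i$ is the set of minimizers.

1°. By duality, assume $f$ is meet-subextremal. Then $A_i\le_\wedge A_j$ whenever $p^i\preceq p^j$. Define $r^i_1,\dots,r^i_n$ in turn, letting $r^i_c$ be the number of $b\le x^i_c$ for which $F^i_c[c,b]$ is $(r^i_1,\dots,r^i_{c-1})$-thick. By induction, $b=x^i_c$ is counted and $F^i_c$ is $(r^i_1,\dots,r^i_c)$-thick. Thus $r^i_1\cdots r^i_n\le k$, and at most $D_n(k)$ vectors $r^i$ occur.

Suppose $r^i=r^j$ and $i\to_cj$. Let $b$ be counted by $r^j_c$. Every meet of a point of $F^i_{c-1}$ with a point of $F^j_c[c,b]$ lies in $F^i_c[c,b]$. By Lemma 5, $b$ is also counted by $r^i_c$. So is $x^i_c$, which exceeds every such $b$. Hence $r^i_c>r^j_c$, a contradiction. The members with a given vector therefore form an increasing set.

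Theorem 2 and its dual show that the bound is attained.

2°. Daykin (1977) showed that $|Y||Z|\le|Y\wedge Z||Y\vee Z|$ for finite subsets $Y,Z$ of a distributive lattice. Here $Y\wedge Z$ and $Y\vee Z$ are the sets of pairwise meets and joins. Let $M\le_lN$ be finite and nonempty, and let $U$ be an up-set. Taking $Y=M\cap U$ and $Z=N\setminus U$ gives $|M\cap U||N\setminus U|\le|M\setminus U||N\cap U|$. Equivalently,

$$|M\cap U|/|M|\le|N\cap U|/|N|,\tag{8}$$

a case of Holley's (1974) inequality.

Number an antichain of size $m$ as in (4). Let $U_i$ be the up-set generated by $x^1,\dots,x^i$, and put $q_i=|A_i\cap U_i|/|A_i|$. Then $q_1\ge1/k$. Since $A_i\le_lA_{i+1}$ and $x^{i+1}\in U_{i+1}\setminus U_i$, (8) gives $q_{i+1}\ge q_i+1/k$. As $q_m\le1$, it follows that $m\le k$, and Dilworth's theorem applies.

A constant function on a $k$-element chain attains the bound. ∎

**Decisions and Parameters.** Let $X$ be a lattice of decisions, $P$ a lattice of parameters, and $f$ a subextremal function on a sublattice $L$ of $X\times P$. The rank of $(x,p)\in L$ is the cardinality of

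$$\{y:(y,p)\in L,\ f(y,p)\le f(x,p)\}.$$

Let $L^k$ be the set of pairs of rank at most $k$. For $p\le q$, the part of $L$ with parameter $p$ is lower than the part with parameter $q$. So by 2° of Theorem 1, the displayed sets make $L^k$ a $k$-system in $X$ over $P$. Lemmas 6 and 7 now give bounds that involve only the dimension of the decisions. The constants may be taken to be those of Theorem 1.

**Corollary 10. The k Best Decisions.** *If $X$ is a sublattice of a product of $n$ chains, then $L^k$ is a union of at most $a_nD_n(k)$ increasing sets. If $P$ is also a chain, $b_kD_n(k)$ increasing sets suffice.*

For example, let $X=\{0,1\}^n$ and let $P$ be a chain. An increasing set then contains at most $n+1$ distinct decisions. So for fixed $k$, only $O(n^{\lfloor\log k\rfloor+1})$ decisions ever have rank at most $k$.

It remains to decide which decision lattices admit finite bounds at all. Consider a sequence $x^1,\dots,x^r$ with $x^i\not\le x^j$ for $i<j$. Call it a *meet fan* if $x^i\wedge x^j$ depends only on $i$ for $i<j$. Call it a *join fan* if $x^i\vee x^j$ depends only on $j$ for $i<j$.

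**Theorem 11. Characterization of Lattices with Finite Bounds.** *The following properties of an arbitrary lattice $X$ are equivalent.*

1° *For each $k$ there is an integer $w$ such that $L^k$ is a union of at most $w$ increasing sets, for every chain $P$ and every subextremal function on a sublattice $L$ of $X\times P$.*

2° *Such an integer exists for $k=2$.*

3° *The meet fans and join fans in $X$ have bounded length.*

**Proof.** 1° ⇒ 2°. This is immediate.

2° ⇒ 3°. Let $x^1,\dots,x^r$ be a meet fan with $r\ge2$. Put $P=\{1,\dots,r-1\}$, $L=X\times P$ and $y^i=x^i\wedge x^r$. For $i<j<r$, the meet of either of $x^i,y^i$ with either of $x^j,y^j$ is $y^i$. So the set $Z$ of all pairs $(x^i,i)$ and $(y^i,i)$ is closed under meets.

Let $f=0$ on $Z$ and $f=1$ elsewhere. If $s,\sigma\in Z$, or if $s\notin Z$, the first inequality in (1) holds. If $\sigma\notin Z$, the second holds. So $f$ is subextremal.

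The pairs $(x^i,i)$ have rank two, and no two of them lie in one increasing set. Hence $r\le w+1$. Join fans are handled by reversing the orders of $X$ and $P$.

3° ⇒ 1°. Suppose there is no fan of length $r$. Number a finite antichain of $L^k$ as in (4), and list each $A_i$ as $z^{i1},\dots,z^{ik}$. For $i<j$, there is an $h$ with $x^i\wedge x^j=z^{ih}$ or $x^i\vee x^j=z^{jh}$. Color the pair $\{i,j\}$ by one such $h$ and its alternative, using at most $2k$ colors.

A monochromatic subsequence is a fan. By Ramsey's theorem, the size of the antichain is therefore bounded in terms of $k$ and $r$. Dilworth's theorem completes the proof. ∎

**Example.** The singletons form arbitrarily long meet fans in the lattice of subsets of an infinite set. So do the lines through the origin in the lattice of subspaces of the real plane. In neither lattice is there a uniform finite bound, even for the two best decisions.
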